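# TOEPLITZ ERROR CORRECTION WITH CAUSALLY PLACED OUTLIERS AND WORST-CASE NOISE: THE OPTIMAL EXPERIMENT HAS LENGTH Θ(m log log m)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long an experiment must be to identify a finite impulse response system with $m$ taps when a fixed fraction $\beta\in(0,1/2)$ of its outputs may be outliers. The positions of the outliers may depend on the input applied so far, but not on its future. The input has at most unit average power. We require the estimation error to be at most a large enough constant times the root mean square noise, uniformly over the system, the outlier values and the noise. At constant confidence, we prove that the optimal length is of order $m\log\log m$, with constants depending on $\beta$ and on the permitted error. The upper bound uses a designed random open-loop input and a decoder based on semidefinite programming. The lower bound holds for every input and every decoder. For failure probability $\delta\in[1/m,1/2]$, the optimal length is of order $m\log\log m+m\log(1/\delta)$.

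## 1. Introduction

A system with impulse response $x=(x_0,\dots,x_{m-1})\in\mathbb R^m$, driven by an input $h=(h_{2-m},\dots,h_n)$, produces the output $Hx$, where

$$
H=\begin{bmatrix}h_1&h_0&\cdots&h_{2-m}\\ h_2&h_1&\cdots&h_{3-m}\\ \vdots&\vdots&&\vdots\\ h_n&h_{n-1}&\cdots&h_{n-m+1}\end{bmatrix}.
$$

A recorded output also contains noise, and some of its samples may be ruined by faults or by an attacker. We write

$$
y=Hx+e+w, \tag{1.1}
$$

where $w$ is the noise and the outlier vector $e$ is supported on an unknown set $K\subseteq\{1,\dots,n\}$. The complement of $K$ is $\overline K$.

For matrices with independent Gaussian entries, $\ell_1$ minimization corrects a constant fraction of arbitrary outliers from $O(m)$ observations [1, 2]. If the outliers are independent of the matrix, their fraction may approach one [3]. Xu, Bai and Cho [4, 5] treated Gaussian Toeplitz matrices with $m$ fixed and $n\to\infty$. They considered two extremes. For all supports at once, they certified a positive fraction, which is smaller than $1/(2m-1)$. For outliers independent of the input, they allowed any fraction below one. In a related state-space setting, Kim and Lavaei tolerate attack probabilities inversely proportional to the order [6], or close to $1/2$ when attacks are confined to a subspace [7].

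An attacker who acts during the experiment lies between the two extremes of [4]. It can react to the input, but it cannot foresee it. Such causal adversaries are well studied in coding theory [8], where the code need not be a convolution. We ask what they cost in system identification when $m$ is large. Three definitions make the question precise.

* An **input** is a random vector $h$ with $\|h\|_2^2\le n$. The decoder knows the coins that generated it.
* A **causal support** is a random set $K$ such that each event $\{t\in K\}$ is determined by $(h_s)_{s\le t}$ and by a random variable $\Theta$ independent of those coins. This covers attackers who also watch the outputs, when $x$ and $w$ are independent of the coins: include $x$ and $w$ in $\Theta$.
* A decoder $\hat x$ has **gain $A$ on $K$** if

$$
\|\hat x-x\|_2\le A\,\frac{\|w\|_2}{\sqrt n}\quad\text{for all }x,\text{ all }e\text{ supported on }K,\text{ and all }w. \tag{1.2}
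$$

Only the positions are restricted by causality. Property (1.2) includes exact recovery when $w=0$. Exact recovery alone is easy, since a polynomial input turns $Hx$ into a Reed–Solomon codeword. The difficulty is to keep $A$ bounded.

Our main result is that, for every fixed $0<\beta<1/2$, order $m\log\log m$ samples are necessary and sufficient for bounded gain on causal supports of size at most $\beta n$, at constant confidence. Thus no experiment of linear length works, however small $\beta$ is. Causality nevertheless lowers the overhead $n/m$ exponentially, because bounded gain on all supports requires $n/m$ to be at least of order $\log m$. We know of no earlier bounds for this causal model with growing $m$.

Error correction is dual to compressed sensing, where guarantees for random convolutions carry several logarithmic factors [9]. The closest result for tall structured matrices is that of Cherapanamjeri and Nelson [10], who control all output vectors of a stack of $O(\log^5m)$ randomized Hadamard blocks. Guarantees of that kind hold for all supports at once, so for Toeplitz matrices they cannot reach the length obtained here.

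Section 2 constructs the input and bounds the damage done by a causal support. Section 3 gives the decoder and the matching lower bounds. Section 4 evaluates the bounds and states their limitations.

## 2. With Only Outliers

The main result of this section concerns the outlier positions alone. Throughout, $m\ge16$ and logarithms are natural unless a base is shown.

**Theorem 2.1.** *Let $0<\beta<1$. There are $C,c>0$, depending only on $\beta$, such that for $n\ge Cm\log\log m$ some input has the following property. For every causal support with $|K|\le\beta n$, with probability at least $1-\exp(-cn/m)$,*

$$
\|(Hz)_{\overline K}\|_2\ge c\sqrt n\,\|z\|_2\qquad\text{for all }z\in\mathbb R^m .
$$

**Remark.** The theorem says that the clean samples remain persistently exciting. If $K$ is known, least squares on $\overline K$ therefore has bounded gain for every $\beta<1$.

The experiment has a constant number of epochs. Each epoch has $L$ rounds, and each round has length $O(m)$. The proof has three steps.

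1. Within a round, an inner code makes the outliers look evenly spread, outside a small exceptional set (Lemma 2.3).
2. Over an epoch, the exceptional sets can damage only a subspace whose overlap with every frequency is at most $2^{-L}$ (Lemma 2.4).
3. Once $2^L$ exceeds a power of $\log m$, no later round can hide that subspace in an exceptional set (Lemma 2.5).

We use four standard facts. Norms of operators are spectral norms, and $\preceq$ is the positive semidefinite order.

* **(F1)** If $0\prec X\preceq Y$, then $\log X\preceq\log Y$. If $U$ is an isometry, then $U^*(\log X)U\preceq\log(U^*XU)$ [11, 12].
* **(F2)** For independent uniform signs $s_l$, complex $v_l$ and $p\ge2$, we have $\mathbb E|\sum s_lv_l|^p\le p^{p/2}(\sum|v_l|^2)^{p/2}$. For $p=4$ the constant can be taken to be $3$ (Khintchine's inequality [13]).
* **(F3)** The unit ball of a Euclidean space has an $r$-net in a norm $\|\cdot\|$ of cardinality at most $\exp(C(\mathbb E\|g\|/r)^2)$, where $g$ is standard Gaussian and $C$ is absolute (the dual Sudakov inequality [13]).
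* **(F4)** For a uniform sign vector $\xi$ and a convex set $\mathcal K$, we have $\Pr(\xi\in\mathcal K)\Pr(\operatorname{dist}(\xi,\mathcal K)\ge r)\le\exp(-r^2/16)$ (Talagrand's inequality [14]).

**The input.** Fix $0<\epsilon<1/10$.Choose an even $p$ with $2\log_2(108p)\le\epsilon^2p$, and set

$$
Q=\lceil1/\epsilon\rceil,\qquad P=2^p,\qquad D=\lceil400P^4/\epsilon^6\rceil,\qquad M=\lceil2DP/\epsilon\rceil .
$$

Let $N$ be a prime between $m+M$ and $2(m+M)$. A round lasts $DM(Q+1)N$ time steps. Let $L$ be the largest integer such that $J=QL$ rounds fit in $\{1,\dots,n\}$, and group them into $Q$ consecutive epochs. Outside the rounds the input is zero.

Let $\mathcal H$ be the space of complex functions $f(t,q)$ with $t\in\mathbb Z_N$ and $0\le q<P$. The norms $L^2$ and $L^4$ refer to uniform probability measures. Write $\chi(u)=\exp(2\pi\mathrm iu)$ and $\chi_k(t,q)=\chi(kt/N)$. Embed $\mathbb R^m$ in $\mathbb C^N$ by padding with zeros. The vectors $\phi_k=N^{-1/2}(\chi(kt/N))_t$ form an orthonormal basis of $\mathbb C^N$.

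All random choices below are uniform and independent. Each epoch draws signs $\xi_k$, $k\in\mathbb Z_N$, which define an isometry $\Xi:\mathbb C^N\to\mathcal H$ by $\Xi\phi_k=\xi_k\chi_k$. Round $j$ draws $\alpha_j\in\mathbb Z_N$ and signs $s_{j,l}$, which define the unitary operator

$$
(T_jf)(t,q)=P^{-1/2}\sum_{l=0}^{P-1}\chi(ql/P)\,s_{j,l}\,f(t-l\alpha_j,l). \tag{2.1}
$$

Put $U_j=T_j\Xi$ in the first round of an epoch, and $U_j=T_jU_{j-1}$ in its other rounds. This is a randomized form of the delay-and-mix recursion for complementary sequences [15]. Each $U_j$ is an isometry that commutes with cyclic shifts. It is therefore cyclic convolution with a function $u_j\in\mathcal H$ satisfying $\|u_j\|_{L^2}=1$.

The inner code $G:\mathbb C^{DP}\to\mathbb R^M$ is

$$
(Gv)_r=\sqrt{\frac2{DP}}\;\operatorname{Re}\sum_{k=1}^{DP}v_k\,\chi(kr/M).
$$

It preserves the mean square of the entries. For $v\ne0$, at most $2DP\le\epsilon M$ entries of $Gv$ vanish. By compactness there is $\gamma=\gamma(\epsilon)>0$ such that

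$$
\#\{r:\ |(Gv)_r|<\gamma\|v\|_\infty\}\le\epsilon M\qquad\text{for all }v. \tag{2.2}
$$

Round $j$ consists of $D$ passes. Pass $b$ draws $\lambda_{j,b}\in\mathbb Z_N\setminus\{0\}$. For $f\in\mathcal H$, define the array

$$
f[b,t]=\big(f(t+l\lambda_{j,b},q)\big)_{0\le l<D,\ 0\le q<P}.
$$

For $r=1,\dots,M$ in turn, the pass applies $Q+1$ periods of the real sequence $t\mapsto(G\,u_j[b,t])_r$. Each pass has mean square one, so $\|h\|_2^2\le n$.

Causality will be used in one way. When a random parameter is first needed, it is independent of $\Theta$ and of all earlier parameters, and these determine the earlier part of $K$.

Of each run of $Q+1$ periods, retain the outputs of the last $Q$. For real $z$, the retained entries of $Hz$ consist of $Q$ copies of $G\big((U_jz)[b,t]\big)$ for each $(j,b,t)$. We call these $MQ$ samples the *group* $(j,b,t)$. If $L\ge1/\epsilon$, the number $n'$ of retained samples satisfies

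$$
n'\le n\le(1+3\epsilon)n',\qquad \sum_{i\text{ retained}}(Hz)_i^2=n'\|z\|_2^2 . \tag{2.3}
$$

Let $\mathcal N(j,t)$ be the union of the $D^2$ groups $(j,b,t-l\lambda_{j,b})$. These are the groups whose arrays contain the row $(U_jz)(t,\cdot)$. Each retained sample lies in exactly $D$ of the sets $\mathcal N(j,t)$.

For $\omega\in\mathbb R^n$, let $\bar\omega_j(t)$ be its average over $\mathcal N(j,t)$. For real functions $\nu_j(t)$, acting on $\mathcal H$ by multiplication, put

$$
\mathcal S(\nu)=\frac1J\sum_{j=1}^JU_j^*\nu_jU_j .
$$

Our guarantees all follow from one deterministic condition.

**Theorem 2.2.** *If $\omega\in[0,\infty)^n$ and $\mathcal S(\bar\omega)\preceq\tau I$, then for every $z\in\mathbb R^m$,*

$$
\sum_{i\text{ retained}}(1-\omega_i)_+(Hz)_i^2\ \ge\ \gamma^2(1-\tau-\epsilon)\,n'\|z\|_2^2 .
$$

**Proof.** Put $v_j(t)=P^{-1}\sum_q|(U_jz)(t,q)|^2$. By (2.2), all but a fraction $\epsilon$ of the indices in $\mathcal N(j,t)$ satisfy $(Hz)_i^2\ge\gamma^2v_j(t)$. Hence the average of $(1-\omega_i)_+(Hz)_i^2$ over $\mathcal N(j,t)$ is at least $\gamma^2(1-\epsilon-\bar\omega_j(t))v_j(t)$. Now average over $j$ and $t$. ∎

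Fix a causal support with $|K|\le\beta n$. Let $\kappa_j(t)$ be the fraction of $\mathcal N(j,t)$ that lies in $K$, and let $\beta_j$ be the mean of $\kappa_j$ over $t$. By (2.3),

$$
J^{-1}\sum_j\beta_j\le\beta+3\epsilon . \tag{2.4}
$$

The exceptional set of round $j$ is $E_j=\{t:\kappa_j(t)>\beta_j+\epsilon\}$. The next lemma is an analogue of expander-based distance amplification [16], with fresh delays in place of expansion.

**Lemma 2.3.** *With probability at least $1-\exp(-0.8L)$, at most $\epsilon J$ rounds have $|E_j|>N/P^2$.*

**Proof.** Condition on everything before round $j$. Let $\psi_b(t)$ be the fraction of group $(j,b,t)$ that lies in $K$. Define

$$
(B_b\psi)(t)=D^{-1}\sum_{l<D}\psi(t-l\lambda_{j,b}),
$$

and let $\varphi_b$ be $B_b\psi_b$ minus its mean. Then $\kappa_j-\beta_j=D^{-1}\sum_b\varphi_b$. For $b<b'$,

$$
\langle\varphi_b,\varphi_{b'}\rangle=\langle B_{b'}^*\varphi_b,\psi_{b'}\rangle\le\|B_{b'}^*\varphi_b\|_{L^2}.
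$$

The function $\varphi_b$ is independent of $\lambda_{j,b'}$ and has $L^2$ norm at most one. Since its mean is zero, its correlation with a uniform nonzero shift of itself has nonpositive expectation. Thus $\mathbb E\|B_{b'}^*\varphi_b\|_{L^2}^2\le1/D$, and $\mathbb E\|\kappa_j-\beta_j\|_{L^2}^2\le2/\sqrt D$.

By Markov's inequality, $|E_j|>N/P^2$ has conditional probability at most $2P^2/(\epsilon^2\sqrt D)\le\epsilon/10$. The number $Z$ of such rounds therefore satisfies $\mathbb E\exp Z\le\exp(0.2\epsilon J)$. Since $\epsilon J\ge L$, the lemma follows. ∎

Put $E'_j=E_j$ if $|E_j|\le N/P^2$, and $E'_j=\emptyset$ otherwise. For epoch $a$, define

$$
S_a=\frac1L\sum_{j\text{ in epoch }a}U_j^*1_{E'_j}U_j,\qquad\text{so that }0\preceq S_a\preceq I .
$$

**Lemma 2.4.** *For each epoch $a$ there is an orthogonal projection $\Pi_a$ on $\mathbb C^N$, determined by the end of that epoch, such that with probability at least $1-2\cdot3^{-L}$,*

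$$
\|S_a^{1/2}(I-\Pi_a)\|\le\epsilon,\qquad \|\Pi_a\phi_k\|_2^2\le2^{-L}\ \text{ for all }k .
$$

**Proof.** Number the rounds of the epoch $1,\dots,L$. Let $\Lambda=P^{1/4}$, and define the projections $R_j=(T_j\cdots T_1)^*1_{E'_j}(T_j\cdots T_1)$ on $\mathcal H$.

*Step 1: from a sum to ordered products.* For $\sigma\in\{\pm1\}^L$, put

$$
X_\sigma=(I-R_L+\sigma_L\Lambda R_L)\cdots(I-R_1+\sigma_1\Lambda R_1),\qquad W=\sum_\sigma X_\sigma^*X_\sigma .
$$

We use pinching, as in [17]. Define $W_L=I$ and

$$
W_{j-1}=2(I-R_j)W_j(I-R_j)+2\Lambda^2R_jW_jR_j ,
$$

so that $W_0=W$. The matrix $Y=W_j+(I-2R_j)W_j(I-2R_j)$ satisfies $Y\succeq W_j$ and commutes with $R_j$. Also $W_{j-1}=Y(I-R_j+\Lambda^2R_j)$. By (F1),

$$
\log W_{j-1}\succeq\log W_j+2(\log\Lambda)R_j .
$$

Sum over $j$, and apply (F1) to the isometry $\Xi$. This gives

$$
S_a\preceq\frac{2}{pL}\log_2(\Xi^*W\Xi). \tag{2.5}
$$

*Step 2: all frequencies at once.* Let $\mu_j$ equal $\sigma_j\Lambda$ on $E'_j$ and $1$ elsewhere. Let $\zeta_1,\dots,\zeta_L$ be free variables on the unit circle. Define $f_0=1$ and

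$$
g_j(t,q)=P^{-1/2}\sum_{l<P}\chi(ql/P)\,s_{j,l}\,\zeta_j^{\,l}\,f_{j-1}(t-l\alpha_j,l),\qquad f_j=\mu_jg_j .
$$

By (2.1), $\|X_\sigma\chi_k\|_{L^2}$ equals $\|f_L\|_{L^2}$ evaluated at $\zeta_j=\chi(-k\alpha_j/N)$. Thus the frequency enters through only one phase per round.

Let $F_j(t,q)$ and $\Gamma_j(t,q)$ be the $L^p$ norms of $f_j(t,q)$ and $g_j(t,q)$ with respect to uniform $(\zeta,\sigma)$. Then $F_j=|\mu_j|\Gamma_j$.

For fixed $(t,q,\sigma)$, the polynomial $f_L^{p/2}$ has at most $(pP)^L$ monomials in $\zeta$. Cauchy–Schwarz and Parseval give

$$
\sup_\zeta|f_L|^p\le(pP)^L\int|f_L|^p\,d\zeta .
$$

Since $(pP)^{1/p}\le3$, the average over $\sigma$ of $\sup_\zeta|f_L|^2$ is at most $9^LF_L^2$. Therefore

$$
\max_k\langle\chi_k,W\chi_k\rangle\le18^L\|F_L\|_{L^2}^2 . \tag{2.6}
$$

*Step 3: causality.* As a function of its variables, $f_{j-1}$ is determined before $\alpha_j$ and the signs $s_{j,l}$ are drawn. Jensen's inequality, (F2) and the triangle inequality in $L^{p/2}$ give

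$$
\mathbb E_s\,\Gamma_j(t,q)^4\le p^2\Big(\frac1P\sum_lF_{j-1}(t-l\alpha_j,l)^2\Big)^2 .
$$

For uniform $(t,\alpha_j)$, the points $t-l\alpha_j$ are pairwise independent, because $N>P$ is prime. Set

$$
\Phi_j=P^{-1}\|F_j\|_{L^4}^4+\|F_j\|_{L^2}^4 .
$$

Expanding the square gives $\mathbb E\|\Gamma_j\|_{L^4}^4\le p^2\,\mathbb E\Phi_{j-1}$.

Whatever $E'_j$ is, we have $|\mu_j|^4\le P$ and $\|\mu_j\|_{L^4}^4\le2$. By Cauchy–Schwarz, $\Phi_j\le3\|\Gamma_j\|_{L^4}^4$. Hence $\mathbb E\Phi_L\le2(3p^2)^L$. With probability at least $1-2\cdot3^{-L}$, we thus have $\|F_L\|_{L^2}^2\le(3p)^L$, and the right side of (2.6) is at most $(54p)^L$.

Let $\Pi_a$ project onto the eigenspaces of $\Xi^*W\Xi$ with eigenvalue above $(108p)^L$. Then $\|\Pi_a\phi_k\|_2^2\le2^{-L}$. For unit $z$ with $\Pi_az=0$, (2.5) gives $\langle z,S_az\rangle\le2\log_2(108p)/p\le\epsilon^2$. ∎

The next proof exposes the signs in order of decreasing coefficient size, an idea taken from [10].

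**Lemma 2.5.** *Fix a round $j$ and an orthogonal projection $\Pi$ with $\|\Pi\phi_k\|_2^2\le2^{-L}$ for all $k$. Suppose $2^L\ge C_0\epsilon^{-4}\log^5N$, where $C_0$ is a large absolute constant. Then, with probability at least $1-2^{-L}$,*

$$
\|1_EU_j\Pi\|\le\epsilon\qquad\text{for all }E\subseteq\mathbb Z_N\text{ with }|E|\le N/P^2 .
$$

**Proof.** Condition on the operators (2.1). Then $U_j\phi_k=\xi_ka_k$, where the $a_k$ are fixed and orthonormal. The modulus $|a_k(t,q)|$ does not depend on $t$, so $|a_k|^2\le P$. In this proof, vectors are written in the basis $(\phi_k)$.

If $2^L>N$, then $\operatorname{tr}\Pi<1$ and $\Pi=0$. Otherwise set

$$
i_0=\lfloor L/2\rfloor,\qquad i_1=\lceil\log_2N\rceil,\qquad \delta=\epsilon/(10i_1).
$$

A standard Gaussian vector in the range of $\Pi$ has expected maximum modulus $O(\sqrt{2^{-L}\log N})$. By (F3), for $i_0\le i\le i_1$, the unit ball of that range has a $\delta2^{-i}$-net $\mathcal V_i$ in the maximum norm with

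$$
\log|\mathcal V_i|\le C\,2^{-L}4^i\delta^{-2}\log N\le\delta^24^i/64 .
$$

Consider a chain of net points $v_i\in\mathcal V_i$. Let $\Omega_i$ be the set of coordinates, outside all earlier $\Omega_{i'}$, at which $|v_i|\ge2^{-i}$. Let $d_i$ be the restriction of $v_i$ to $\Omega_i$, and put $\Psi_is=\sum_{k\in\Omega_i}s_kd_{i,k}a_k$.

Starting from $f_{i_0-1}=0$, define the convex set

$$
\mathcal K_i=\big\{s\in\mathbb R^{\Omega_i}:\ \|f_{i-1}+\Psi_is\|_{L^4}^2\le\|f_{i-1}\|_{L^4}^2+8\sqrt P\,\|d_i\|_2^2\big\}.
$$

Let $s^i$ be its nearest point to $\xi|_{\Omega_i}$, and set $f_i=f_{i-1}+\Psi_is^i$. The set $\mathcal K_i$ depends only on the chain up to level $i$ and on the signs in the earlier sets $\Omega_{i'}$.

By (F2), $\mathbb E\|\Psi_i\xi\|_{L^4}^4\le3P\|d_i\|_2^4$. So $\|\Psi_i\xi\|_{L^4}^2\le\sqrt{6P}\,\|d_i\|_2^2$ with probability at least $1/2$. Expanding fourth powers shows that

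$$
\tfrac12\big(\|f+g\|_{L^4}^4+\|f-g\|_{L^4}^4\big)\le\big(\|f\|_{L^4}^2+3\|g\|_{L^4}^2\big)^2 .
$$

On that event, therefore, one of $\pm\xi|_{\Omega_i}$ lies in $\mathcal K_i$. By symmetry, $\mathcal K_i$ has conditional probability at least $1/4$. By (F4),

$$
\big\|\xi|_{\Omega_i}-s^i\big\|_2\le\delta2^i \tag{2.7}
$$

fails with probability at most $4\exp(-\delta^24^i/16)$. There are at most $\exp(\delta^24^i/32)$ chains up to level $i$. Hence (2.7) holds for all chains and levels, except with probability

$$
\sum_{i\ge i_0}4\exp(-\delta^24^i/32)\le2^{-L}.
$$

Now take a unit vector $z$ in the range of $\Pi$, and the chain that approximates it. We have $\|d_i\|_\infty\le3\cdot2^{-i}$. For $i=i_0$ this follows from $\|z\|_\infty\le2^{-L/2}$. For $i>i_0$ it holds because the coordinates in $\Omega_i$ were not selected at level $i-1$.

Put $d=\sum_id_i$. Selected coordinates satisfy $|d_k-z_k|\le2\delta|z_k|$, and the others satisfy $|z_k|\le2/N$. Thus $\|d-z\|_2\le2\delta+2/\sqrt N$ and $\|d\|_2\le2$. By (2.7) and the definition of $\mathcal K_i$,

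$$
\|U_jd-f_{i_1}\|_{L^2}\le3\delta i_1,\qquad\|f_{i_1}\|_{L^4}^2\le32\sqrt P .
$$

Hölder's inequality now gives

$$
\|1_EU_jz\|_{L^2}\le6P^{-1/4}+3\delta i_1+2\delta+2/\sqrt N\le\epsilon .\qquad∎
$$

**Lemma 2.6.** *There are $C,c>0$, depending only on $\epsilon$, such that if $n\ge Cm\log\log m$, then with probability at least $1-\exp(-cn/m)$,*

$$
\mathcal S\big((1_{E_j})_j\big)\preceq4\epsilon I,\qquad \mathcal S(\kappa)\preceq(\beta+8\epsilon)I . \tag{2.8}
$$

**Proof.** For large $C$, the hypothesis of Lemma 2.5 holds, $L$ is of order $n/m$, and $L$ exceeds any prescribed constant.

For $a<b$, the projection $\Pi_a$ is independent of the parameters of epoch $b$. We may therefore apply Lemma 2.5 to $\Pi_a$ and to each round of epoch $b$. All these applications, together with Lemmas 2.3 and 2.4, succeed except with probability

$$
\exp(-0.8L)+2Q\,3^{-L}+Q^2L\,2^{-L}\le\exp(-L/2).
$$

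When they succeed, $\|S_b^{1/2}\Pi_a\|\le\epsilon$ for $a<b$. Hence

$$
\|S_b^{1/2}S_a^{1/2}\|\le\|S_b^{1/2}\Pi_a\|+\|(I-\Pi_a)S_a^{1/2}\|\le2\epsilon .
$$

The matrix $\sum_aS_a$ has the same norm as the block matrix $(S_a^{1/2}S_b^{1/2})_{a,b}$. That norm is at most $1+2\epsilon Q\le3\epsilon Q$. So $\mathcal S((1_{E'_j})_j)\preceq3\epsilon I$.

The rounds with $E'_j\ne E_j$ add at most $\epsilon I$, which proves the first inequality in (2.8). The second follows from $\kappa_j\le\beta_j+\epsilon+1_{E_j}$ and (2.4). ∎

**Proof of Theorem 2.1.** Take $\epsilon=(1-\beta)/10$. Apply Lemma 2.6, and then Theorem 2.2 with $\omega=1_K$. ∎

## 3. With Both Outliers and Observation Noises

The decoder in (1.1) does not know $K$, and it cannot test whether a candidate support was produced causally. It can, however, test the second inequality in (2.8). For $\beta<1/2$, any two supports that pass this test leave enough clean samples in common.

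**Theorem 3.1.** *Let $0<\beta<1/2$. There are $C,c>0$, depending only on $\beta$, such that for $n\ge Cm\log\log m$ there are an input and a decoder with the following property. For every causal support with $|K|\le\beta n$, with probability at least $1-\exp(-cn/m)$, the decoder has gain $C$ on $K$.*

*On the same event, for any integer $s\ge1$, an estimate with*

$$
\|\hat x-x\|_2\le C\big(\|w\|_2/\sqrt n+2^{-s}\|x\|_2\big)
$$

*is obtained from $O(n)$ linear programs of constant size and at most $(s+1)2^{n/m}$ semidefinite programs of size polynomial in $n$. For $n=O(m\log\log m)$, the factor $2^{n/m}$ is polylogarithmic in $m$.*

**Proof.** Use the input of Section 2 with $\epsilon=(1-2\beta)/200$, and assume (2.8). For $x'\in\mathbb R^m$, define

$$
\mathcal R(x')^2=\min\Big\{\sum_{i\text{ retained}}(1-\omega_i)(y-Hx')_i^2:\ \omega\in[0,1]^n,\ \mathcal S(\bar\omega)\preceq(\beta+8\epsilon)I\Big\}.
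$$

This is a semidefinite program. The choice $\omega=1_K$ is feasible, so (2.3) gives

$$
\mathcal R(x')\le\sqrt n\,\|x'-x\|_2+\|w\|_2 . \tag{3.1}
$$

Let $\omega$ be optimal. The weights $(1-\omega-1_K)_+$ vanish on $K$ and are at most $1-\omega$. Off $K$ we have $H(x-x')=(y-Hx')-w$. Apply Theorem 2.2 to $\omega+1_K$, with $\tau=2\beta+16\epsilon$. For some $c_1=c_1(\beta)>0$, we get

$$
c_1\sqrt n\,\|x'-x\|_2\le\mathcal R(x')+\|w\|_2 . \tag{3.2}
$$

The continuous function $\mathcal R$ therefore has a minimizer. By (3.1) and (3.2), choosing a minimizer gives gain $2/c_1$.

For the second assertion, we build a list of at most $2^J\le2^{n/m}$ candidates, one of which has the required accuracy. By (3.1) and (3.2), the candidate with the smallest $\mathcal R$ then has that accuracy too, up to a constant factor.

*Local estimates.* Fix $(j,t)$. Assign an array in $\mathbb C^{D\times P}$ to each group in $\mathcal N(j,t)$, subject to one constraint: the rows corresponding to $t$ must all be equal. Encoding the arrays by $G$ predicts the samples in $\mathcal N(j,t)$.

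Choose the arrays to minimize the tolerance within which at least a fraction $1/2+\epsilon$ of these samples are predicted. Call the common row $\tilde y_j(t,\cdot)$. This is a least-median fit [18], and it requires a constant number of linear programs of constant size.

Suppose $\kappa_j(t)\le1/2-\epsilon$. Then the true arrays achieve the tolerance $\max_{i\in\mathcal N(j,t)}|w_i|$. The true and fitted predictions agree, within twice this number, on a fraction at least $2\epsilon$ of the samples. By (2.2),

$$
\|\tilde y_j(t,\cdot)-(U_jx)(t,\cdot)\|_\infty\le\frac2\gamma\max_{i\in\mathcal N(j,t)}|w_i| . \tag{3.3}
$$

Let $\mathcal J^*=\{j:\beta_j\le1/2-2\epsilon\}$. Inequality (3.3) holds for $j\in\mathcal J^*$ and $t\notin E_j$. By (2.4),

$$
|\mathcal J^*|\ge(1-2\beta-10\epsilon)J=190\epsilon J .
$$

*The list.* For each nonempty set $\mathcal J$ of rounds, put $\mathbf Uz=(U_jz)_{j\in\mathcal J}$, and restrict $\tilde y$ to $\mathcal J$. With the $L^2$ norm averaged over $(j,t,q)$, the map $\mathbf U$ is an isometry. Start from $x'=0\in\mathbb C^N$ and repeat the following $s$ times.

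1. Set $r=\tilde y-\mathbf Ux'$.
2. Choose $\nu_j(t)\in[0,1]$ to minimize $\|\sqrt{1-\nu}\,r\|_{L^2}^2$, subject to $\mathbf U^*\nu\mathbf U\preceq I/16$.
3. Replace $x'$ by $x'+\mathbf U^*(1-\nu)r$.

Add the projection of the result onto $\mathbb R^m$ to the list. This iteration is the thresholded gradient method of [19], with a semidefinite constraint replacing the constraint on cardinality.

Consider $\mathcal J=\mathcal J^*$, and let $E$ denote the family of its exceptional sets. By (2.8), $\mathbf U^*1_E\mathbf U\preceq(4/190)I$, so $\nu=1_E$ is feasible. Put $w'=(1-1_E)(\tilde y-\mathbf Ux)$ and $\rho=\|w'\|_{L^2}$. Each sample lies in at most $D$ sets $\mathcal N(j,t)$, so (3.3) gives $\rho\le C\|w\|_2/\sqrt n$.

If the current error is $z=x-x'$, the next error is

$$
\mathbf U^*\big(1_E+\nu(1-1_E)\big)\mathbf Uz-\mathbf U^*(1-\nu)w'-\mathbf U^*1_E(1-\nu)r .
$$

The first two terms have norms at most $\|z\|_2/8$ and $\rho$. For the third, $\|\mathbf U^*1_E\|\le1/4$, and the optimality of $\nu$ gives

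$$
\|(1-\nu)r\|_{L^2}\le\|(1-1_E)r\|_{L^2}\le\|z\|_2+\rho .
$$

So the next error has norm at most $\|z\|_2/2+2\rho$. After $s$ steps it is at most $2^{-s}\|x\|_2+4\rho$. ∎

We now show that neither the length nor the failure probability can be improved in order.

**Theorem 3.2.** *Let $0<\beta<1$, $A\ge1$ and $n\ge m$.*

*(a) There is an absolute constant $c>0$ such that, if*

$$
n\le\frac{c\,m\log\log m}{\log(2A/\beta)},
$$

*then some causal rule with $|K|\le\beta n$ has the following property. For every input, with probability at least $0.9$, no decoder has gain $A$ on $K$.*

*(b) There are $c',C'>0$, depending only on $\beta$ and $A$, such that if $n\le c'm\log m$, the same conclusion holds with probability at least $\exp(-C'n/m)$ for a random support independent of the input.*

**Proof.** It suffices to find a real unit vector $z$ with

$$
\|(Hz)_{\overline K}\|_2<\sqrt n/A . \tag{3.4}
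$$

Indeed, the record $y=0$ arises from $x=e=w=0$, so (1.2) forces $\hat x=0$. The same record arises from $x=z$, $e=-(Hz)_K$ and $w=-(Hz)_{\overline K}$, and then (1.2) fails.

We combine a sequential version of Szemerédi's cube lemma [20] with Riesz products. The notation of Section 2 is no longer in force. Set

$$
\eta=\frac1{35A},\qquad d=\Big\lceil48\log\frac2{\beta\eta}\Big\rceil,\qquad \ell=\lfloor m/2\rfloor,\qquad L=\lceil n/\ell\rceil .
$$

Divide $\{1,\dots,L\ell\}$ into consecutive blocks $B_1,\dots,B_L$ of length $\ell$, and note that $L\ell\le2n$. Fix a realization of $h$ and extend it by zeros. Probabilities now refer to the attacker's coins. In (a), a small $c$ ensures that $Ld\le\frac15\log\log m$ and that $m$ exceeds any prescribed constant.

*Step 1: labelling the frequencies.* For $\theta\in\mathbb Z_\ell$, let $z^\theta_k=\ell^{-1/2}\chi(\theta k/\ell)$ for $\ell\le k<2\ell$, and $z^\theta_k=0$ otherwise. These vectors are orthonormal, and

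$$
(Hz^\theta)_t=\chi(\theta t/\ell)\,g_\theta(t),\qquad g_\theta(t)=\ell^{-1/2}\sum_{t-2\ell<s\le t-\ell}h_s\,\chi(-\theta s/\ell).
$$

Because of the delay, $g_\theta$ is known on $B_j$ before that block begins. For uniform $\theta$, Parseval's identity gives

$$
\sum_t\mathbb E|g_\theta(t)|^2\le n,\qquad \sum_j\max_{t\in B_j}\mathbb E|g_\theta(t)|^2\le2L . \tag{3.5}
$$

Cut each block into at most $2\eta^{-2}$ intervals of length at most $\lceil\eta^2\ell\rceil$. On an interval starting at $t_0$, let $\tilde g_\theta$ be $g_\theta(t_0)$ rounded to the lattice $\eta(\mathbb Z+\mathrm i\mathbb Z)$.

The difference $g_\theta(t)-g_\theta(t_0)$ involves only the inputs that enter or leave the window. Its mean square is at most $2/\ell$ times their energy. A given input counts as entering for at most $\eta^2\ell$ values of $t$, and likewise as leaving. Adding the rounding error, we obtain

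$$
\sum_t\mathbb E|g_\theta(t)-\tilde g_\theta(t)|^2\le10\eta^2n,\qquad\sum_t\mathbb E|\tilde g_\theta(t)|^2\le4n . \tag{3.6}
$$

Call $\tilde g_\theta|_{B_j}$ the *$j$th label* of $\theta$, and let $\mathsf H_j$ be its entropy for uniform $\theta$. An integer random variable with second moment $v$ has entropy $O(\log(2+v))$. By (3.5) and concavity of the logarithm,

$$
\sum_j\mathsf H_j\le C_1L\eta^{-3},
$$

where $C_1$ is absolute.

*Step 2: growing a cube.* The attacker maintains a set $\mathcal A$, initially $\mathbb Z_\ell$, and a list of generators $a_1,a_2,\dots$, initially empty. For a bit string $\omega$ indexed by the current generators, write $\theta_\omega=\theta+\sum_i\omega_ia_i$. Before block $j$, the attacker performs one split and then $d$ doublings.

* A *split* partitions the points $\theta\in\mathcal A$ according to the tuple of $j$th labels of all the $\theta_\omega$. It keeps one class, chosen with probability proportional to its size.
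* A *doubling* draws two independent uniform points of $\mathcal A$ and records only their difference $a$, which becomes a new generator. It replaces $\mathcal A$ by $\mathcal A\cap(\mathcal A-a)$.

At any stage, let $\theta$ be uniform in the current $\mathcal A$. The construction has three properties.

(i) *Each $\theta_\omega$ is uniform on $\mathbb Z_\ell$.* A split preserves the law of $\theta$ given the earlier history. After a doubling, the pair $(\theta,\theta+a)$ is uniform on the square of the previous $\mathcal A$, given the earlier history. Induction gives the claim.

(ii) *At the end, the $j$th label of $\theta_\omega$ depends only on the first $(j-1)d$ bits of $\omega$.* Indeed, $\theta+\sum_{i>(j-1)d}\omega_ia_i$ always lies in the class kept by the $j$th split.

(iii) *At the end, $\Delta=\log(\ell/|\mathcal A|)$ satisfies $\mathbb E\Delta\le2^{Ld}\sum_j\mathsf H_j$.* The $j$th split raises $\mathbb E\Delta$ by the conditional entropy of the tuple of labels. By (i), this is at most $2^{(j-1)d}\mathsf H_j$. In a doubling, the expected new value of $\log|\mathcal A|$ is the entropy of one point given the difference. This is at least $2\log|\mathcal A|-\log\ell$, so $\mathbb E\Delta$ at most doubles.

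By (iii), $\mathbb E\Delta\le C_18^{Ld}\le C_1\sqrt{\log m}$. Hence, with probability $1-o(1)$, we have $|\mathcal A|\ge\sqrt\ell$ throughout.

Call the generators *free* if they satisfy no nontrivial relation $\sum k_ia_i=0$ in $\mathbb Z_\ell$ with integers $|k_i|\le2$. A new generator takes each value with probability at most $1/|\mathcal A|$, and at most $3\cdot5^{Ld}$ values destroy freeness. For large $m$, the generators are therefore free with probability at least $0.95$.

*Step 3: the support.* Give each generator an independent uniform sign $\sigma_i$, and put

$$
\rho_j(t)=\prod_{(j-1)d<i\le jd}\big(1+\sigma_i\cos(2\pi a_it/\ell)\big).
$$

If the generators so far are free, corrupt the times $t\le n$ in $B_j$ at which $\rho_j(t)>\eta^2$. Otherwise corrupt nothing. This rule is causal.

For $|u|\le1$, we have $\sqrt{1+u}\le1+u/2-u^2/24$. Apply this to each factor of $\rho_j$ and use freeness. The mean of $\sqrt{\rho_j}$ over $B_j$ is then at most $(47/48)^d\le\beta\eta/2$. Thus $|K\cap B_j|\le\beta\ell/2$, and $|K|\le\beta n$.

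*Step 4: the hidden system.* With $\sigma^\omega=\prod_i\sigma_i^{\omega_i}$, define

$$
z=2^{-Ld/2}\sum_\omega\sigma^\omega z^{\theta_\omega},\qquad v(t)=2^{-Ld/2}\sum_\omega\sigma^\omega\chi(\theta_\omega t/\ell)\,\tilde g_{\theta_\omega}(t).
$$

If the generators are free, then $\|z\|_2=1$. The signs are independent of $\theta$ and of the generators, and the products $\sigma^\omega$ are orthonormal. By (i) and (3.6), $\mathbb E\|Hz-v\|_2^2\le10\eta^2n$.

For $t\in B_j$, property (ii) lets us factor the sum defining $v$:

$$
|v(t)|^2=|b_j(t)|^2\prod_{j'\ge j}\rho_{j'}(t).
$$

Here $b_j$ is the same normalized sum taken over the first $(j-1)d$ bits only. Averaging over the signs and using (i), we find that $|b_j(t)|^2\prod_{j'>j}\rho_{j'}(t)$ has expectation $\mathbb E|\tilde g_\theta(t)|^2$. Off $K$, the remaining factor $\rho_j(t)$ is at most $\eta^2$ when the generators are free. Therefore

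$$
\mathbb E\big[1_{\rm free}\,\|(Hz)_{\overline K}\|_2^2\big]\le2(4+10)\eta^2n=28\eta^2n . \tag{3.7}
$$

With probability at least $0.9$, the generators are free and $\|(Hz)_{\overline K}\|_2^2\le560\eta^2n$. Either the real or the imaginary part of $z$ has squared norm at least $1/2$. Normalizing that part gives (3.4), since $1120<35^2$. This proves (a).

*Step 5: part (b).* First let the attacker see all of $h$. It splits once, according to all $L$ labels of $\theta$, and then performs $d$ doublings. It uses the resulting Riesz product in every block. Steps 3 and 4 apply with $|v(t)|^2=|\tilde g_\theta(t)|^2\rho_1(t)$, so (3.7) still holds.

Now $\mathbb E\Delta\le\Delta_0/100$, where $\Delta_0=100\,C_12^dL\eta^{-3}$. For small $c'$, we have $\Delta_0\le\frac12\log\ell$, and $m$ is large in terms of $d$. So with probability at least $0.9$, we have $\Delta\le\Delta_0$ and some $z$ satisfies (3.4).

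The support depends only on the $d$ generators and their signs. Each list of generators occurs together with $\Delta\le\Delta_0$ with probability at most $(\exp(\Delta_0)/\ell)^d$. The successful choices thus form a fraction at least $0.9\exp(-d\Delta_0)$ of all choices of generators and signs. An attacker who guesses them uniformly, without seeing $h$, succeeds with probability at least $\exp(-C'n/m)$. ∎

We note two consequences. By (b), when $n\le c'm\log m$, every realization of every input is defeated by some support. The causality assumption in Theorem 3.1 therefore cannot be dropped. Also, (3.4) shows that the length in Theorem 2.1 is optimal in order, so revealing $K$ to the decoder does not remove the factor $\log\log m$.

## 4. Evaluation of the Bounds

Fix $0<\beta<1/2$ and a gain $A$ at least as large as the constant in Theorem 3.1. Let $n^*(m,\delta)$ be the least length at which some input and decoder have gain $A$, with probability at least $1-\delta$, against each causal support with $|K|\le\beta n$. Lengths below $m$ are impossible, because $H$ then has a kernel. Theorems 3.1 and 3.2 give

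$$
n^*(m,\delta)=\Theta_{\beta,A}\Big(m\log\log m+m\log\frac1\delta\Big),\qquad\frac1m\le\delta\le\frac12 .
$$

For experiments of linear length, Theorem 3.2(a) shows that the gain must grow at least like a positive power of $\log m$.

We report no simulations. The constants of Section 2 are very large, so the construction determines the order of $n^*$ but is not yet a practical design. It uses neither white Gaussian input nor $\ell_1$ minimization. The lower bounds rely on the uniformity of (1.2) over $x$ and $w$. We have not determined whether linear length suffices when the system is fixed in advance and the noise is independent and Gaussian.
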